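# Convergence of order √3 for combined three-step methods at generic singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last step of a combined three-step method inverts a weighted mean of two Jacobians. We ask what the weight can achieve when the Jacobian is singular at the solution. We treat smooth systems in $\mathbb R^d$, $d\ge2$, at a singular solution satisfying explicit generic conditions. Suppose that the middle step is a Newton step. Then, for the constant weight $\alpha/\beta=7/4$, the unmodified method converges with R-order exactly $\sqrt3$ from a set of starting points of density one at the solution. This holds although the method breaks down at points of every double cone around the null line. The result is part of a theorem on relaxed Newton middle steps, which separates linear convergence, order $\sqrt3$ and order two. The hypotheses hold at the turning point of the discrete Bratu problem.

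**Mathematics Subject Classification (2010):** 65H10, 47J25.

**Keywords:** Iterative method, local convergence, singular solution, order of convergence, density one.

## 1. Introduction

We are concerned with the iterative approximation of a solution $x^*$ of
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb D\subset\mathbb R^d\to\mathbb R^d$ is smooth and $\mathbb D$ is open. Argyros, Behl, González and Motsa [1] studied, in Banach space, methods consisting of a Newton step, an arbitrary middle step and a weighted correction. We take a relaxed Newton step in the middle, so that for $n=0,1,2,\ldots$
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-\tau F'(y_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-\beta\big((\beta-\alpha)F'(x_n)+\alpha F'(y_n)\big)^{-1}F(z_n).
\end{aligned}\tag{1.2}$$
Here $\tau$, $\alpha$ and $\beta\ne0$ are real constants, and we call $\lambda=\alpha/\beta$ the *weight*. The choice $\tau=1$ is the one proposed in [1, Remark 2.2(e)]. For $\tau=0$ we simply put $z_n=y_n$.

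A ball of convergence is found in [1] when $F'(x^*)$ is invertible. The error bound given there is smallest for $\lambda=1$, when the older Jacobian is discarded. Is any other weight ever substantially better? As a motivating example, consider
$$F(v,u)=(v^2+u^2+v^3,\ u+uv),\qquad x^*=(0,0), \tag{1.3}$$
for which $F'(x^*)$ is singular. With $\tau=1$ and $\lambda=1$, the method converges only linearly. With $\tau=1$ and $\lambda=7/4$, we shall see that a typical initial error $r$ is followed by errors which, on a logarithmic scale, behave like
$$r,\ r^2,\ r^4,\ r^6,\ r^{12},\ r^{18},\ r^{36},\ r^{54},\ \ldots \tag{1.4}$$

At such a solution, Newton's method converges linearly with ratio $1/2$. It does so in a cone around the null line (Reddien [12]), and indeed from a set of density one (Griewank [6]). In one variable, tuning a combination of derivative values to the multiplicity of the root is a familiar remedy; see, for example, [11]. For systems, the difficulty is that an accelerated step may land near the hypersurface $\det F'=0$. Earlier methods are designed to prevent this.

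- Griewank's three-point method separates doubled Newton steps by two ordinary ones. Under a condition on the third derivative, it has order two per cycle of three Jacobians; see [7] and the related work [4, 5].
- Kelley and Suresh [9] and Kelley [8] perturb the extrapolation factor by a power of the step length, and obtain orders between one and two.
- Dallas and Pollock [3] safeguard Anderson acceleration so that the iterates stay in a cone.

One can also recover quadratic convergence by using second derivatives and a numerical rank decision; see [7, 10].

Method (1.2) has no safeguard, and at the weight $7/4$ it does land on the singular hypersurface from some starting points. We show that it nevertheless converges from a set of density one, and we determine its exact order. The same holds on the whole line $4\lambda=6+\tau$, $|\tau|\ne2$. We know of no earlier result of this kind for (1.2).

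For $\tau=0$ and $\lambda=3/2$, the order per evaluation of the pair $(F,F')$ is $3^{1/4}\approx1.316$. This exceeds the value $2^{1/3}\approx1.260$ of the three-point method, which is the fastest constant-coefficient method using only $F$ and $F'$ for which we know a proof at generic singular solutions of systems. We claim no advantage in speed over the safeguarded schemes [8, 9].

Our proof discards, at each step, the orbits that come too close to a bad set. This idea is borrowed from the exclusion arguments of one-dimensional dynamics [2].

Section 2 contains the convergence analysis, and Section 3 gives examples.

## 2. Local convergence

We first introduce two parameters and three conditions. For $\lambda\ne2$, define
$$\kappa=\frac{2-\tau}{4},\qquad q=\kappa-\frac{\kappa^2}{2-\lambda}=\frac{(2-\tau)(6+\tau-4\lambda)}{16(2-\lambda)}. \tag{2.1}$$
Suppose that $F'(x^*)$ has rank $d-1$. Let $e$ span its kernel, and let $\psi\neq0$ be a linear functional with $\psi F'(x^*)=0$. The conditions are:

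- **(C1)** $\psi F''(x^*)(e,e)\ne0$.
- **(C2)** $\psi F'''(x^*)(e,e,e)\ne0$.
- **(C3)** The operator $F''(x^*)(e,\cdot)$ is invertible, and the bilinear form $\psi F''(x^*)$ has rank at least two.

For $d\ge2$, the rank assumption and (C1)–(C3) hold on an open dense subset of the Taylor polynomials of degree three with singular linear part. This is what we mean by *generic*.

Let $U(x^*,r)$ be the open ball with center $x^*$ and radius $r$. A statement holds *for most starting points* if it holds on a set $W$ of density one at $x^*$, that is,
$$\frac{\operatorname{vol}(W\cap U(x^*,r))}{\operatorname{vol}U(x^*,r)}\to1\qquad(r\to0).$$

**Theorem 2.1.** *Let $d\ge2$, and let $F$ be of class $C^\infty$ near $x^*$. Suppose that $F(x^*)=0$, that $F'(x^*)$ has rank $d-1$, and that (C1) holds. Let $\tau,\lambda\in\mathbb R$ with $\lambda\ne2$.*

*(a) If $0<|q|<1$, then for most starting points method (1.2) is well defined, converges to $x^*$, and*
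$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}\to|q|.$$
*If $|q|>1$, there is a fixed ball around $x^*$ which the iterates leave for most starting points.*

*(b) If $q=0$, $|\tau|=2$ and (C2) holds, then for most starting points the method is well defined, converges to $x^*$, and $\|x_{n+1}-x^*\|/\|x_n-x^*\|^2$ has a finite positive limit.*

*(c) Suppose that $q=0$ and $|\tau|\ne2$, so that $4\lambda=6+\tau$. If (C2) and (C3) hold, then for most starting points the method is well defined, converges to $x^*$, and the limits*
$$\ell_0=\lim_{j\to\infty}3^{-j}\ln\frac1{\|x_{2j}-x^*\|},\qquad \ell_1=\lim_{j\to\infty}3^{-j}\ln\frac1{\|x_{2j+1}-x^*\|} \tag{2.2}$$
*exist and are finite and positive. In particular, $\|x_{n+2}-x^*\|=\|x_n-x^*\|^{3+o(1)}$, and the R-order is exactly $\sqrt3$.*

*Proof.* The letter $C$ denotes positive constants, independent of the quantities $\delta$, $n$ and $r$ below. We write $A\asymp B$ if $C^{-1}B\le A\le CB$.

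**Step 1. Normal form.** Scale $\psi$ so that $\psi F''(x^*)(e,e)=2$, and put
$$E=\{u:\psi F''(x^*)(e,u)=0\}.$$
Then $\mathbb R^d=\mathbb Re\oplus E$, and $F'(x^*)$ maps $E$ bijectively onto $\ker\psi$. We can therefore write
$$F(x^*+ve+u)=\tfrac12f(v,u)F''(x^*)(e,e)+F'(x^*)g(v,u),$$
with $f$ real valued and $g$ taking values in $E$.

Method (1.2) is invariant under affine changes of the variable and invertible linear changes of the equations. Hence we may assume that $x^*=0$, $x=(v,u)$ and $F=(f,g)$. Fix a Euclidean norm $|\cdot|$ on $E$. Taylor's formula gives
$$\begin{aligned}
f(v,u)&=v^2+Q(u)+O(\|x\|^3), & f(v,0)&=v^2+av^3+O(v^4),\\
g(v,u)&=u+vKu+R(u)+O(\|x\|^3),
\end{aligned}\tag{2.3}$$
where $K$ is linear and $Q$, $R$ are homogeneous quadratic. Condition (C2) means that $a\ne0$. Condition (C3) means that $K$ is invertible and $Q\not\equiv0$.

**Step 2. Expansion of one iteration.** The map
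$$F_t(\xi)=(f_t(\xi),g_t(\xi))=\big(t^{-2}f(t\xi),\ t^{-1}g(t\xi)\big)$$
extends smoothly in $(t,\xi)$ to $t=0$, with $F_0(v,u)=(v^2+Q(u),u)$.

Let $\Phi$ be one iteration of (1.2) for $F$. Let $\Psi(t,w)=(\Psi_1,\Psi_2)\in\mathbb R\times E$ be the result of one iteration for $F_t$, started at $(1,w)$. By invariance,
$$\Phi(v,vw)=v\Psi(v,w)\qquad(v\ne0). \tag{2.4}$$
In the rest of this step, the subscripts 1 and 2 denote components, $Q$ stands for $Q(w)$, and $A=(1-\lambda)F_t'(1,w)+\lambda F_t'(y)$.

At $t=0$, direct computation gives
$$y=\big((1+Q)/2,\,0\big),\qquad z=\big(\kappa(1+Q),\,0\big).$$
The matrices $F_0'(1,w)$, $F_0'(y)$ and $A$ are block upper triangular with lower diagonal block $I$. Their first diagonal entries are $2$, $1+Q$ and $2-\lambda+\lambda Q$. Thus $\Psi$ is well defined and smooth near $\{0\}\times\Omega$, where
$$\Omega=\{w:(1+Q)(2-\lambda+\lambda Q)\ne0\}.$$
This open set contains $0$ and has full measure. We obtain $\Psi_2(0,w)=0$ and
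$$\Psi_1(0,w)=\kappa(1+Q)-b(w),\qquad b(w)=\frac{\kappa^2(1+Q)^2}{2-\lambda+\lambda Q}. \tag{2.5}$$
In particular, $\Psi_1(0,0)=q$. The Taylor coefficients of $F_t$ in $t$ are polynomials, so $\partial_t\Psi_1(0,\cdot)$ is a rational function.

The components $y_2$, $z_2$ and $\Psi_2$ are $O(t)$. By (2.3),
$$g_t(z)=z_2+O(t^2),\qquad A_{21}=t(1-\lambda)Kw+O(t^2),\qquad A_{22}=I+O(t).$$
The second row of $A(\Psi-z)=-F_t(z)$ therefore gives, locally uniformly on $\Omega$,
$$\Psi_2(t,w)=t(1-\lambda)b(w)Kw+O(t^2). \tag{2.6}$$

Now take $w=0$. On the axis $u=0$, both $g_t$ and $\partial_vg_t$ are $O(t^2)$. So, up to $O(t^2)$, the iteration is the scalar one for $v^2+atv^3$, started at $1$. To this accuracy,
$$y_1=\frac12+\frac{at}4,\qquad z_1=\kappa+\frac{(2\kappa+1)at}8,\qquad A_{11}=2-\lambda+\Big(3-\frac{7\lambda}4\Big)at,$$
and $\Psi_1=z_1(A_{11}-z_1-atz_1^2)/A_{11}$. When $q=0$, it follows that
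$$c_1:=\partial_t\Psi_1(0,0)=\begin{cases}a/8,&\kappa=0,\\[2pt] -a\big((\kappa-\frac34)^2+\frac1{16}\big),&\kappa=2-\lambda\ne0.\end{cases} \tag{2.7}$$
In both cases (C2) gives $c_1\ne0$.

**Step 3. Proof of (a) and (b).** Write $x_n=(v_n,v_nw_n)$ and $x_0=r(s,sw)$. If $x_0$ is uniformly distributed in $U(0,r)$, the distribution $\mathbb P$ of $(s,w)$ is independent of $r$ and has a bounded density. In all three parts it therefore suffices to find an open set $\mathcal O$ of full measure with the following property: for every compact $\mathcal K\subset\mathcal O$, the assertion holds on $\mathcal K$ outside a set whose probability tends to zero as $r\to0$.

For (a), take
$$\mathcal O=\{s\ne0,\ w\in\Omega,\ \Psi_1(0,w)\ne0\}.$$
It has full measure because $\Psi_1(0,\cdot)$ is rational and $q\ne0$. On $\mathcal K$, for small $r$, we have $v_1\ne0$ and $(v_1,w_1)=O(r)$. Near $(v,w)=(0,0)$, one iteration gives
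$$v_+=v\big(q+O(|v|+|w|)\big),\qquad w_+=O(v).$$
If $|q|<1$, induction shows that $(v_n,w_n)\to0$ and $v_{n+1}/v_n\to q$. If $|q|>1$, then $|v_n|$ grows geometrically until it exceeds a fixed small number. This proves (a).

In (b), either $\kappa=0$ or $\kappa=\lambda=1$. In both cases (2.5) and (2.6) give $\Psi_1(0,w)\equiv0$ and $\Psi_2=O(t^2)$. Take
$$\mathcal O=\{s\ne0,\ w\in\Omega,\ \partial_t\Psi_1(0,w)\ne0\},$$
which has full measure by (2.7). Again $v_1\ne0$ and $(v_1,w_1)=O(r)$ on $\mathcal K$. Near $(0,0)$,
$$v_+=v^2\big(c_1+O(|v|+|w|)\big),\qquad w_+=O(v).$$
Hence $(v_n,w_n)\to0$ and $v_{n+1}/v_n^2\to c_1$. This proves (b).

**Step 4. Coordinates for (c).** From now on, $\lambda=2-\kappa$ and $\kappa\notin\{0,1\}$. Formula (2.5) becomes
$$\Psi_1(0,w)=\frac{2\kappa(1-\kappa)\,Q(w)(1+Q(w))}{\kappa+\lambda Q(w)}. \tag{2.8}$$
Put $c_2=2(1-\kappa)\ne0$, and let $M=\kappa(\kappa-1)K$, which is invertible. By (2.6), the function
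$$p=P(v,w):=v^{-1}M^{-1}\Psi_2(v,w)=w+O(|v|+|w|^3) \tag{2.9}$$
is smooth near $(0,0)$. On a small neighborhood of $(0,0)$, the map $(v,w)\mapsto(v,p)$ is a diffeomorphism with Jacobian between $1/2$ and $2$. We use $(v,p)$ as coordinates for the corresponding points $x=(v,vw)$ with $v\ne0$.

Write $H(v,p)=\Psi_1(v,w)$. Then $\Phi(x)=(v_+,u_+)$ is given exactly by
$$v_+=vH(v,p),\qquad u_+=v^2Mp. \tag{2.10}$$
Define
$$\sigma=\frac{c_2Q(p)}{c_1v},\qquad \widetilde H=H+v\,\partial_vH-2\,p\cdot\nabla_pH.$$
By (2.7)–(2.9), we have $H=c_1v+c_2Q(p)+\rho$, where $\rho$ is smooth and $\rho=O(v^2+|v||p|+|p|^3)$. The second-order Taylor polynomial of $\rho$ contains only terms $v^2$ and $vp_i$. Hence $v\,\partial_v\rho$ and $p\cdot\nabla_p\rho$ obey the same bound, and
$$\begin{aligned}
H&=c_1v(1+\sigma)+O(v^2+|v||p|+|p|^3),\\
\widetilde H&=c_1v(2-3\sigma)+O(v^2+|v||p|+|p|^3).
\end{aligned}\tag{2.11}$$

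We shall also use
$$X=\ln\frac1{|v|},\qquad Y=\ln\frac1{|p|},\qquad d\mu=\frac{dv}{|v|}\,\frac{dp}{|p|^{d-1}}.$$
The measure $\mu$ on $(\mathbb R\setminus\{0\})\times(E\setminus\{0\})$ is invariant under scaling of either variable. For each sign of $v$, it equals $dX\,dY\,d\omega$, where $\omega=p/|p|$ and $d\omega$ is surface measure (counting measure if $d=2$).

**Step 5. One iteration away from the bad set.** For small $\delta>0$, let $G(\delta)$ be the set of points satisfying both
$$0<|v|\le\delta^{20},\qquad |v|^{3/5}\le|p|\le|v|^{1/5} \tag{2.12}$$
and
$$|Q(p)|\ge\delta^2|p|^2,\qquad|1+\sigma|\ge\delta,\qquad|2-3\sigma|\ge\delta. \tag{2.13}$$
We prove three facts for all sufficiently small $\delta$.

*(i) If $x\in G(\delta)$, then $\Phi(x)$ lies in the coordinate domain. With $m=\min\{X,2Y\}$, it satisfies*
$$X_+=X+m+O\big(\ln\tfrac1\delta\big),\qquad Y_+=X+Y-m+O\big(\ln\tfrac1\delta\big). \tag{2.14}$$

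Put $N=|c_1v|(1+|\sigma|)=|c_1v|+|c_2Q(p)|$. Then
$$C^{-1}\delta^2(|v|+|p|^2)\le N\le C(|v|+|p|^2).$$
By (2.12), the remainders in (2.11) are at most $C\delta^4(|v|+|p|^2)\le C\delta^2N$. Treating $|\sigma|\le2$ and $|\sigma|\ge2$ separately, we see from (2.13) that $|1+\sigma|$ and $|2-3\sigma|$ are both at least $\delta(1+|\sigma|)/3$. Moreover, $|2-3\sigma|\ge1+|\sigma|$ when $|\sigma|\ge2$. Therefore
$$\frac{\delta N}4\le|H|\le2N,\qquad|\widetilde H|\ge\frac{\delta N}4,\qquad|\widetilde H|\ge\frac N2\ \text{ if }|\sigma|\ge2. \tag{2.15}$$
In particular, $\ln(1/|H|)=m+O(\ln(1/\delta))$.

By (2.10), $w_+=u_+/v_+=vMp/H$. Since $|v|+|p|^2\ge2|v|^{1/2}|p|$, we get
$$|w_+|\le C\delta^{-3}|v|^{1/2}\le C\delta^7,\qquad \frac{|v_+|}{|w_+|}\le C\,\frac{H^2}{|p|}\le C\big(|v|^{7/5}+|p|^3\big)\le C\delta^{12}.$$
So $\Phi(x)$ lies in the coordinate domain, and (2.9) gives $|p_+|\asymp|w_+|\asymp|v||p|/|H|$. Taking logarithms proves (i).

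*(ii) For every Borel set $B$ in the coordinate domain,*
$$\mu\big(G(\delta)\cap\Phi^{-1}B\big)\le C\delta^{-1}\mu(B). \tag{2.16}$$
*The factor $\delta^{-1}$ can be omitted if $G(\delta)$ is replaced by $G(\delta)\cap\{|\sigma|\ge2\}$.*

Put $\zeta=v^2p$, and factor $\Phi$ as
$$(v,p)\mapsto(v,\zeta)\mapsto(v_+,\zeta)\mapsto(v_+,w_+)\mapsto(v_+,p_+),$$
where
$$v_+=h_\zeta(v):=vH(v,\zeta/v^2),\qquad w_+=M\zeta/v_+.$$
Equip each of the five spaces with the measure $\mu$. The first map is injective and preserves $\mu$. The third and fourth maps are injective and change $\mu$ by bounded factors on the sets concerned. For the fourth, this uses $|p_+|\asymp|w_+|$.

For the second map, fix $\zeta$ and the sign of $v$. Conditions (2.12) restrict $v$ to an interval. The first condition in (2.13) does not depend on $v$. When it holds, $\sigma$ is a nonzero multiple of $v^{-5}$, so the other two conditions remove at most two intervals. Counting both signs, the admissible values of $v$ form at most six intervals.

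On each of these intervals, $h_\zeta'=\widetilde H\ne0$, so $h_\zeta$ is injective. By (2.15),
$$\frac{|dv|}{|v|}=\frac{|H|}{|\widetilde H|}\,\frac{|dv_+|}{|v_+|}\le\frac8\delta\,\frac{|dv_+|}{|v_+|},$$
and $8/\delta$ can be replaced by $4$ where $|\sigma|\ge2$. Integrating in $\zeta$ proves (ii).

*(iii) For $X_*\ge1$, the points with $X\le X_*$ that satisfy (2.12) but not (2.13) have $\mu$-measure at most $CX_*^2\delta$.*

Diagonalize $Q$ and integrate first in a variable with nonzero coefficient. This shows that $\{|p|\le1,\ |Q(p)|<\delta^2\}$ has volume at most $C\delta$. Hence the unit vectors with $|Q(\omega)|<\delta^2$ have surface measure at most $C\delta$.

For any other $\omega$ and fixed $v$, we have $\ln|\sigma|=\text{const}-2Y$. So the last two conditions in (2.13) fail on a set of values of $Y$ of length at most $C\delta$. Since $0\le Y\le X\le X_*$, fact (iii) follows.

**Step 6. The first two iterations.** Let $x_0=r(s,sw)$ with $s\ne0$, $w\in\Omega$ and $Q(w)\ne0$. By (2.4), (2.6), (2.8) and (2.9), the functions $v_1/r$ and $p_1/v_1$ extend smoothly in $(r,s,w)$ to $r=0$. Their values there are
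$$\bar s=s\Psi_1(0,w),\qquad \bar p=\Gamma(Q(w))Kw+\partial_vP(0,0),$$
where
$$\Gamma(Q)=\frac{\kappa+\lambda Q}{4(\kappa-1)Q^2}.$$
Next, $H(v_1,p_1)/r$ extends smoothly, with value $c_1\bar s\ne0$. By (2.9) and (2.10), the map $\Theta_r(s,w)=(v_2/r^2,\ p_2/r)$ therefore also extends smoothly, with
$$\Theta_0(s,w)=\big(c_1\bar s^{\,2},\ c_1^{-1}\bar s\,M\bar p\big).$$
The Jacobian determinant of $w\mapsto\bar p$ is
$$\det K\cdot\Gamma^{d-2}(\Gamma+2Q\Gamma')=-\det K\cdot\Gamma^{d-2}\,\frac{3\kappa+\lambda Q}{4(\kappa-1)Q^2}.$$
Define
$$\mathcal O=\{s\ne0,\ w\in\Omega,\ Q(w)(3\kappa+\lambda Q(w))\ne0,\ \bar p\ne0\}.$$
This set is open and, by (C3), has full measure. On it, $\Theta_0$ is a local diffeomorphism and neither of its two components vanishes.

Fix a compact set $\mathcal K\subset\mathcal O$. It is covered by finitely many balls on each of which, for all small $r$, the map $\Theta_r$ is injective with Jacobian bounded away from zero. Also, $\Theta_r(\mathcal K)$ stays in a compact set on which both components are nonzero.

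Let $\nu_2$ be the image of $\mathbb P|_{\mathcal K}$ under $(s,w)\mapsto(v_2,p_2)$, and put $T=\ln(1/r)$. By the scale invariance of $\mu$, there is a constant $D$, independent of $r$, such that
$$\nu_2\le D\mu,\qquad (X_2,Y_2)=(2T,T)+O(1)\quad\text{on }\mathcal K. \tag{2.17}$$

**Step 7. Orbits that avoid the bad sets.** For $n\ge2$, define
$$\Lambda_n=\sqrt T\,(5/2)^{\lceil n/2\rceil},\qquad\delta_n=\exp(-\Lambda_n).$$
The present step uses $5/2<3$, and Step 8 uses $5/2>2$. Let $S_n$ be the set of $(s,w)\in\mathcal K$ for which $x_i\in G(\delta_i)$ whenever $2\le i<n$. In particular, $S_2=\mathcal K$.

Consider an orbit from $S_n$, and put $m_i=\min\{X_i,2Y_i\}$. For $2\le i<n$, (2.14) gives
$$\begin{aligned}
X_{i+1}-4Y_{i+1}&=5m_i-3X_i-4Y_i+O(\Lambda_i)\le C\Lambda_i,\\
2Y_{i+1}-X_{i+1}&=\max\{2Y_i-2X_i,\ X_i-4Y_i\}+O(\Lambda_i).
\end{aligned}$$
Here $Y_i\le X_i$ by (2.12). By (2.17), we also have $X_2-4Y_2<0$ and $2Y_2-X_2=O(1)$. Substituting the first estimate into the second shows that $2Y_i-X_i\le C\Lambda_i$ for $2\le i\le n$. Thus $m_i=2Y_i+O(\Lambda_i)$.

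For the column vectors $Z_i=(X_i,Y_i)$, relation (2.14) now reads
$$Z_{i+1}=LZ_i+O(\Lambda_i),\qquad L=\begin{pmatrix}1&2\\1&-1\end{pmatrix},\qquad L^2=3I. \tag{2.18}$$
Since $\sum_i3^{-i/2}\Lambda_i\le C\sqrt T$, it follows that
$$L^{2-n}Z_n=(2T,T)+O(\sqrt T)\quad\text{on }S_n, \tag{2.19}$$
uniformly in $n$. As $L(2,1)=(4,1)$, we conclude that on $S_n$
$$X_n\asymp3^{n/2}T,\qquad\frac{Y_n}{X_n}=O(T^{-1/2})+\begin{cases}1/2,&n\text{ even},\\1/4,&n\text{ odd}.\end{cases} \tag{2.20}$$

For large $T$ this has two consequences, valid for all $n\ge2$. First, on $S_n$ the point $x_n$ automatically satisfies (2.12) with $\delta=\delta_n$. Second, if in addition $n$ is odd and $x_n\in G(\delta_n)$, then
$$\ln|\sigma(x_n)|\ge X_n-2Y_n-2\Lambda_n-C\ge\ln2. \tag{2.21}$$

On $S_\infty=\bigcap_nS_n$, the method is well defined for all $n$. By (2.18) and (2.19), $L^{2-n}Z_n$ converges to a vector
$$(X_\infty,Y_\infty)=(2T,T)+O(\sqrt T).$$
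Since $\|x_n\|\asymp|v_n|$, the limits (2.2) exist and equal
$$\ell_0=\frac{X_\infty}3=\frac{2T}3+O(\sqrt T),\qquad\ell_1=\frac{X_\infty+2Y_\infty}3=\frac{4T}3+O(\sqrt T). \tag{2.22}$$
They are positive for large $T$, so $x_n\to x^*$.

**Step 8. The measure of the discarded orbits.** Let $\nu_n$ be the image of $\mathbb P|_{S_n}$ under $(s,w)\mapsto(v_n,p_n)$. Then $\nu_{n+1}$ is the image under $\Phi$ of the restriction of $\nu_n$ to $G(\delta_n)$.

By (ii), an upper bound for the density with respect to $\mu$ grows by a factor of at most $C/\delta_n$ when $n$ is even. By (ii) and (2.21), it grows by a factor of at most $C$ when $n$ is odd. Moreover,
$$\sum_{2\le i<n,\ i\text{ even}}\Lambda_i\le\frac23\Lambda_n.$$
Together with (2.17), this gives
$$\nu_n\le DC^n\delta_n^{-2/3}\mu.$$

On $S_n\setminus S_{n+1}$, the point $x_n$ satisfies (2.12) but not (2.13), and $X_n\le C3^{n/2}T$. By (iii), after enlarging $C$,
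$$\mathbb P(S_n\setminus S_{n+1})\le DC^nT^2\delta_n^{1/3}.$$
Finally, $\Lambda_n\ge n\sqrt T$, so
$$\mathbb P(\mathcal K\setminus S_\infty)\le DT^2\sum_{n\ge2}\big(C\exp(-\sqrt T/3)\big)^n\to0\qquad(r\to0).$$
By the reduction at the beginning of Step 3, this proves (c). $\square$

**Remark 2.2.** (a) In case (c), no double cone around the null line consists only of good starting points, however small its radius and aperture.

To see this, fix $\omega$ with $Q(\omega)\ne0$. Choose the sign of a small $v$ so that $\sigma<0$ for $p$ on the ray through $\omega$. Let $p$ run over the segment of this ray where $-2\le\sigma\le-1/2$. There $|w|\asymp|v|^{1/2}$, and
$$v_+=c_1v^2\big(1+\sigma+O(|v|^{1/2})\big),\qquad 0<|u_+|\le C|v|^{5/2}.$$
By (2.3), $\det F'(x)=2v+O(\|x\|^2)$. Hence $\det F'(\Phi(x))$ changes sign along the segment. At some point of the segment, $\Phi(x)\ne x^*$ and the next iteration is undefined.

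(b) In case (c), the ratios $\ln\|x_{n+1}-x^*\|/\ln\|x_n-x^*\|$ tend alternately to $\ell_1/\ell_0$ and $3\ell_0/\ell_1$. By (2.22), these two numbers tend in probability to $2$ and $3/2$ as $r\to0$. This explains the pattern (1.4). It also shows that the order should be estimated over two iterations at a time.

(c) The same weight can be used without knowing whether the solution is singular. If $F'(x^*)$ is invertible, both $(1-\lambda)F'(x_n)+\lambda F'(y_n)$ and $\int_0^1F'(x^*+\theta(z_n-x^*))\,d\theta$ equal $F'(x^*)+O(\|x_n-x^*\|)$. Hence
$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|\,\|z_n-x^*\|.$$
At a regular solution, therefore, $(\tau,\lambda)=(1,7/4)$ has order at least five, and $(\tau,\lambda)=(0,3/2)$ has order at least three.

(d) Parts (a) and (b) of the theorem use the classical invariant-cone argument. For $\tau=2$, the method is a version of the three-point cycle in which the third Jacobian is replaced by the weighted mean.

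(e) The theorem makes no assertion for $\lambda=2$ or $|q|=1$. Parts (b) and (c) do not cover quadratic maps, for which (C2) fails. Our proof of (c) uses finite dimensionality.

## 3. Examples and applications

**Example 3.1.** Consider the discrete Bratu equation
$$F(x)=Bx-\theta\big(\exp(x_1),\ldots,\exp(x_d)\big)^T=0,$$
where $B=\operatorname{tridiag}(-1,2,-1)$, $\theta>0$ and $d\ge2$. Let $x^*$ be a solution at which the smallest eigenvalue of the symmetric matrix $F'(x^*)$ is zero, as happens at the turning point. For $d=2$, this occurs at $\theta=\exp(-1)$ and $x^*=(1,1)^T$.

By the Perron–Frobenius theorem, the kernel is spanned by a vector $e$ with positive entries, and we may take $\psi=e^T$. Put $\gamma_i=\theta\exp(x_i^*)>0$. Both $F''(x^*)(e,\cdot)$ and $\psi F''(x^*)$ have the invertible matrix $-\operatorname{diag}(\gamma_ie_i)$. Also,
$$\psi F''(x^*)(e,e)=-\sum_i\gamma_ie_i^3<0,\qquad\psi F'''(x^*)(e,e,e)=-\sum_i\gamma_ie_i^4<0.$$
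Thus (C1)–(C3) hold for every $d\ge2$. Theorem 2.1 gives the following behavior for most starting points. Each method uses two Jacobians per iteration.

| $\tau$ | $\alpha/\beta$ | Values of $F$ per iteration | Convergence |
|---|---|---|---|
| $1$ | $0$ | 3 | linear, ratio $7/32$ |
| $1$ | $1$ | 3 | linear, ratio $3/16$ |
| $1$ | $7/4$ | 3 | R-order $\sqrt3$ |
| $0$ | $1$ | 2 | linear, ratio $1/4$ |
| $0$ | $3/2$ | 2 | R-order $\sqrt3$ |
| $\pm2$ | $1$ | 3 | Q-order $2$ |

**Example 3.2.** Condition (C1) alone does not suffice in part (c). Let $F(v,u)=(v^2,\ u+uv)$, with $q=0$ and $|\tau|\ne2$. The first equation decouples, so $v_1=qv_0=0$. The component $u_1$ is a rational function of $x_0$, and by (2.6) it is not identically zero. For almost every $x_0$, therefore, $x_1\ne x^*$ and $F'(x_1)$ is singular, so the method breaks down.

**Example 3.3.** The map (1.3) is already in the form (2.3), with $Q(u)=u^2$, $K=1$ and $a=1$. So (C1)–(C3) hold. For $\tau=1$ and $\lambda=7/4$, the leading terms of one iteration in the region (2.12) are
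$$v_+\approx-\frac5{16}v^2+\frac{3u^2}{2v},\qquad u_+\approx-\frac3{16}uv.$$
The first term of $v_+$ alone would give quadratic convergence, as it does for a scalar equation. The term $u^2/v$, coupled with the product $uv$, lowers the order to $\sqrt3$. For most starting points, Theorem 2.1 and (2.20) give the behavior (1.4).
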